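\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}

\title{The last Kaczmarz iterate is as good as any average,\\ on every consistent linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
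The last iterate of the randomized Kaczmarz algorithm was recently shown to match the worst-case rate of the averaged iterate. We show that the match holds problem by problem. On every consistent linear system and at every time, no weighted average of the iterates improves on the expected error of the last one by more than an absolute constant factor, even if the weights are tuned to the system. The result extends to stochastic gradient descent on noiseless quadratic problems. As the step size $\eta$ approaches the stability threshold $2/\beta$, the factor grows like $(2-\eta\beta)^{-3/2}$, and this is sharp. We also determine the worst-case last-iterate rate for every $\eta<2/\beta$, which answers a question of Schliserman and Koren in the quadratic case.
\end{abstract}

\section{Introduction}
\label{s:intro}

A run of stochastic gradient descent (SGD) produces a long sequence of iterates, and at the end one has to decide what to report. The simplest choice is the last iterate. The classical alternative is the average of all of them \cite{polyak}, and there are many options in between, such as tail averages \cite{jain}, polynomially weighted averages \cite{shamirzhang}, and geometrically weighted averages \cite{neu}. When the data are noisy, averaging helps by cancelling the noise. When the model fits the data exactly, the only randomness comes from the choice of samples, and it is much less clear whether averaging can achieve anything.

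The basic example of this noiseless regime is the algorithm of Kaczmarz \cite{kaczmarz} for a consistent linear system $Ax=b$. Each step projects the current iterate onto the solution set of one equation. In the randomized version of Strohmer and Vershynin \cite{strohmer}, that equation is drawn with probability proportional to the squared norm of its row, which makes the method an instance of SGD on the objective $\|Ax-b\|^2$ \cite{needell}. Starting from zero, the average of the first $T$ iterates has expected error $O(\|A\|_F^2\|x^*\|^2/T)$, where $x^*$ is a solution. After a series of partial results \cite{varre,evron,attia,ddcolt}, Derezi\'nski and Dong \cite{dd} obtained the same bound for the last iterate, with a proof found by AI models.

Thus, the two outputs perform equally well on their hardest inputs. This does not yet tell us whether averaging is useful on a given input. The worst-case bound can be arbitrarily loose: it depends on $\|x^*\|$, which may be enormous for an ill-conditioned system, and it does not see the faster convergence that occurs on easier systems. In particular, it leaves open the possibility that a well-chosen average is far more accurate than the last iterate on many problems. We show that this never happens.

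\begin{theorem}\label{t:intro}
There is an absolute constant $C$ such that for every consistent system $Ax=b$, every starting point, every $T\ge0$, and all weights $w_0,\ldots,w_T\ge0$ that sum to one, the randomized Kaczmarz iterates satisfy
\[
 \E\,\big\|Ax^{(T)}-b\big\|^2\ \le\ C\cdot\E\,\Big\|A\sum_{t=0}^Tw_tx^{(t)}-b\Big\|^2 .
\]
\end{theorem}

The weights are not random, but they may depend on $A$, $b$ and $T$ in any way. Consequently, every bound on the expected error that can be proved for some averaging scheme, under whatever assumptions on the system, also holds for the last iterate. The $O(1/T)$ rate of \cite{dd} follows by taking uniform weights.

Our main result covers SGD on general noiseless quadratic problems, and it also identifies when averaging does become valuable. This happens as the step size $\eta$ approaches the stability threshold $2/\beta$, where $\beta$ is the smoothness constant. There, the largest possible gain from averaging is of order $(2-\eta\beta)^{-3/2}$. The same exponent governs the worst-case rate of the last iterate. This improves on the exponent $3$ obtained by Schliserman and Koren \cite{sk}, who asked for the exact dependence.

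Section \ref{s:background} formulates the problem and discusses earlier work. Section \ref{s:proof} states the results and proves the upper bounds, and Section \ref{s:conclusions} concludes. The lower bounds and two short extensions are proved in the appendices.

\section{Averaging versus the last iterate}
\label{s:background}

\paragraph{Background and problem formulation.}
We write $\|v\|_X^2=v^\top Xv$ for a positive semidefinite matrix $X$, and $\preceq$ for the Loewner order. We work in the following model.

\begin{definition}\label{d:model}
Let $S$ be a random real $n\times n$ matrix whose mean $\Sigma=\E[S]$ is symmetric, and such that for some $\beta>0$,
\begin{equation}\label{eq:moment}
 \E[S^\top S]\preceq\beta\,\Sigma .
\end{equation}
Let $S_1,S_2,\ldots$ be independent copies of $S$. Given $x^{(0)},x^*\in\R^n$ and a step size $0<\eta<2/\beta$, the SGD iterates and the objective are
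\[
 x^{(t+1)}=x^{(t)}-\eta S_{t+1}(x^{(t)}-x^*),\qquad f(x)=\tfrac12\|x-x^*\|_\Sigma^2 .
\]
We set $\delta=2-\eta\beta$. An \emph{average} is a vector $\bar x=\sum_{t=0}^Tw_tx^{(t)}$ with deterministic weights $w_t\ge0$ that sum to one.
\end{definition}

Randomized Kaczmarz corresponds to $S=a_ia_i^\top/\|a_i\|^2$, where the row $a_i^\top$ of $A$ is drawn with probability $\|a_i\|^2/\|A\|_F^2$. In this case $\beta=1$ and $f(x)=\|Ax-b\|^2/(2\|A\|_F^2)$. The standard method has $\eta=1$, and $1<\eta<2$ is called over-relaxation. The model also contains SGD on convex $\beta$-smooth quadratic losses with a common minimizer. After a change of variables \cite{ddcolt}, it contains randomized coordinate descent \cite{leventhal} and sketch-and-project methods \cite{gower}. For noiseless regression with a random feature vector $X$ we have $S=XX^\top$, and \eqref{eq:moment} is the fourth moment condition of \cite{berthier,varre}. We do not require $S$ to be bounded or symmetric.

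\begin{question}\label{q:main}
How large can $\E f(x^{(T)})/\E f(\bar x)$ be, over all problems, all times $T$, and all averages $\bar x$?
\end{question}

\paragraph{Earlier results.}
Whether SGD needs averaging was asked, for strongly convex objectives, by Shamir \cite{shamir}. In the noiseless setting with $\eta=1/\beta$, the worst-case last-iterate rate was improved from $T^{-1/4}$ \cite{evron} to $T^{-1/2}$ \cite{attia}, to roughly $T^{-3/4}$ \cite{ddcolt}, and finally to $T^{-1}$ \cite{dd}. The last result rests on the inequality
\begin{equation}\label{eq:dd}
 \|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le\frac3{T+1}\qquad\text{for}\quad\Phi(X)=\E[BXB],\quad 0\preceq B\preceq I,
\end{equation}
where the norm is induced by the operator norm on symmetric matrices. Schliserman and Koren \cite{sk} then proved the rate $O(1/(\eta\delta^3T))$ for $\beta$-smooth quadratics and all $\eta<2/\beta$, and the same rate up to logarithms for general smooth convex losses. All of these are worst-case statements. Problem-dependent upper and lower bounds are known for particular averages and step size schedules under Gaussian-like fourth moment assumptions \cite{zou,wu}, which the rows of a general matrix do not satisfy with absolute constants. We are not aware of an earlier bound on the ratio in Question \ref{q:main}, even for uniform weights.

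\paragraph{Where the difficulty lies.}
For gradient descent on a quadratic with $\eta\le1/\beta$ the answer is $1$, because each eigencomponent of the error shrinks without changing sign. In SGD, the sampling noise moves error between eigendirections, and averaging can cancel part of that noise. The objective is not even monotone. For example, if $A$ has rows $(\cos\phi,\pm\sin\phi)$ and $x^{(0)}-x^*=(0,1)^\top$, then the first Kaczmarz step multiplies $f$ by $2\cos^4\phi$. We must show that such effects cannot accumulate over many time scales. Inequality \eqref{eq:dd} does not do this by itself, since it measures everything against the Euclidean norm of the error, which may be arbitrarily large compared to $f$.

\paragraph{Ideas that we build on.}
We take from \cite{dd} the strategy of studying differences of powers of $\Phi$. We need a version of \eqref{eq:dd} in norms adapted to the problem, and changing the norm destroys both the symmetry and the pathwise contractivity of $B$. We therefore replace the complex-analytic proof by an energy identity that only needs $\E[B]$ to be symmetric. The resulting bound is a matrix analogue of the uncertainty relations for Markov jump processes in statistical physics, which limit how fast an expectation can change in terms of the square root of the total activity or dissipation \cite{kur,liu}. To handle arbitrary weights, we use the covering argument behind Riesz's rising sun lemma \cite{riesz}. Our final step compares the last term of a sequence with its average over a window, a device also used in \cite{shamirzhang,sk}.

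\section{Main result and its proof}
\label{s:proof}

We first state the main result, then give its consequences, and then turn to the proof.

\paragraph{Notation.}
Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices with the operator norm $\|\cdot\|_\op$. We write $I$ for the identity matrix and $\Id$ for the identity map on $\mathcal S_n$. The letters $C,c,C_1$ denote positive absolute constants, and $C,c$ may change from line to line. Note that $\Sigma^2\preceq\E[S^\top S]\preceq\beta\Sigma$, so $0\preceq\Sigma\preceq\beta I$.

\begin{theorem}\label{thm:main}
In the setting of Definition \ref{d:model}, suppose that $\eta\|\Sigma\|_\op\le1$. Then, for every $T\ge0$ and every average $\bar x$,
\begin{equation}\label{eq:main}
 \E f(x^{(T)})\le\frac{C}{(2-\eta\beta)^{3/2}}\;\E f(\bar x).
\end{equation}
Conversely, for every $\eta\in[7/4,2)$ and all sufficiently large $T$, there is a consistent linear system with $\eta\|\Sigma\|_\op\le1$ on which over-relaxed Kaczmarz and its uniform average satisfy
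\[
 \E f(x^{(T)})\ge\frac{c}{(2-\eta)^{3/2}\,T}\qquad\text{and}\qquad\E f(\bar x)\le\frac1T.
\]
\end{theorem}

\begin{remark}
The condition $\eta\|\Sigma\|_\op\le1$ says that the mean of the iterates does not overshoot. It is automatic when $\eta\le1/\beta$. For Kaczmarz it holds for all $\eta<2$ as soon as $\|A\|_F^2\ge2\|A\|_\op^2$. It cannot be dropped: if $n=1$ and $\eta S=3/2$, then $\frac13x^{(0)}+\frac23x^{(1)}=x^*$. Negative weights cannot be allowed either: if $\eta S=1/2$, then $2x^{(1)}-x^{(0)}=x^*$.
\end{remark}

\subsection{Implications for Kaczmarz and SGD}

Taking $\eta=\beta=1$ gives Theorem \ref{t:intro}. The analogous statement for the distance $\|x-x^*\|^2$ is also true and is much easier (Proposition \ref{p:distance}). Placing all of the weight on one iterate shows that the expected error never rises by more than a constant factor. Thus, early stopping cannot help either, even with access to the true objective.

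\begin{corollary}\label{c:stopping}
If $\eta\le1/\beta$, then $\E f(x^{(T)})\le C\,\E f(x^{(\tau)})$ for every stopping time $\tau\le T$.
\end{corollary}
\begin{proof}
On the event $\tau=s$, condition on the first $s$ steps and apply \eqref{eq:main} to the run of length $T-s$ started at $x^{(s)}$, with all of the weight on its starting point.
\end{proof}

The same tools determine the worst-case rate for every stable step size. Here we do not need the condition on $\|\Sigma\|_\op$.

\begin{theorem}\label{thm:worst}
Fix $\beta>0$, $0<\eta<2/\beta$ and $T\ge1$. The supremum of $\E f(x^{(T)})$ over all problems in Definition \ref{d:model} with $\|x^{(0)}-x^*\|\le1$ is, up to absolute constant factors,
\[
 \min\Big\{\beta,\ \frac1{\eta\,(2-\eta\beta)^{3/2}\,T}\Big\}.
\]
The lower bound is attained by convex $\beta$-smooth quadratic losses.
\end{theorem}

Finally, suppose that the stochastic gradient at $x$ is $S_t(x-x^*)-\xi_t$, where the pairs $(S_t,\xi_t)$ are i.i.d., $\E[\xi_t]=0$ and $\E\|\xi_t\|^2=\sigma^2$. With a constant step size, the last iterate now has a noise floor. The next corollary, proved in Appendix \ref{a:extensions}, says that removing this floor is all that averaging can do.

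\begin{corollary}\label{c:noise}
In the noisy model with $\eta\le1/\beta$, every average satisfies
\[
 \E f(x^{(T)})\le C\big(\E f(\bar x)+\eta\sigma^2\big).
\]
Moreover, for any $A\neq0$ and $b$, consistent or not, and any $T\ge1$, randomized Kaczmarz started at zero satisfies
\[
 \E\,\|Ax^{(T)}-b\|^2\le C\min_{u\in\R^n}\Big\{\|Au-b\|^2+\frac{\|A\|_F^2}{T}\|u\|^2\Big\}.
\]
\end{corollary}

In the last bound, the norm of the exact solution is replaced by the norm of any good approximate solution.

\subsection{Proof of the main result}
\label{s:main-proof}

Let $e_t=x^{(t)}-x^*$ and $B_t=I-\eta S_t$, so that $e_{t+1}=B_{t+1}e_t$. With $B=I-\eta S$, define
\[
 H=\eta\Sigma,\qquad K=\E[B]=I-H,\qquad\Phi(X)=\E[B^\top XB],\qquad Q=I-\Phi(I).
\]
By independence, for $s\le t$ and $X\in\mathcal S_n$,
\begin{equation}\label{eq:markov}
 \E[e_t\mid e_s]=K^{t-s}e_s,\qquad\E[e_t^\top Xe_t\mid e_s]=e_s^\top\Phi^{t-s}(X)e_s .
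\end{equation}
Set $V=2/\delta\ge1$. Since $Q=2H-\eta^2\E[S^\top S]\succeq\delta H$, we have
\begin{equation}\label{eq:VQ}
 \E[(I-B)^\top(I-B)]\preceq2H\preceq VQ.
\end{equation}
We will track the expected progress made in step $t$,
\[
 q_t=\E\|e_t\|^2-\E\|e_{t+1}\|^2=\E\|e_t\|_Q^2\ge0 .
\]
By \eqref{eq:VQ}, it controls both the objective and the length of the steps:
\begin{equation}\label{eq:variation}
 \E\|e_t\|_H^2\le\frac V2\,q_t,\qquad\sum_{u=s}^{t-1}\E\|e_{u+1}-e_u\|^2\le V\big(\E\|e_s\|^2-\E\|e_t\|^2\big).
\end{equation}

Now assume that $\eta\|\Sigma\|_\op\le1$, i.e., $K\succeq0$. To prove \eqref{eq:main}, we may also assume that $\Sigma$ is invertible. Indeed, if $\Pi$ is the orthogonal projection onto the range of $\Sigma$, then \eqref{eq:moment} gives $S=S\Pi$ almost surely. So $\Pi e_t$ follows the same recursion on that range, with $\Pi S$ in place of $S$. Condition \eqref{eq:moment} still holds, and $f$ depends only on $\Pi e_t$.

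The norms adapted to the problem are given by the positive definite matrices
\[
 M_r=I-K^r=H(I+K+\cdots+K^{r-1}),\qquad r=1,2,\ldots
\]
Informally, $\|e\|_{M_r}^2$ is the part of $\|e\|^2$ on which the algorithm can act within $r$ steps. For $r\le r'$ and $t\ge1$,
\begin{equation}\label{eq:M}
 M_r\preceq M_{r'}\preceq\frac{r'}rM_r,\qquad0\preceq I-\Phi^t(I)\preceq M_{2t},\qquad\Phi(M_r)\preceq M_{r+2}.
\end{equation}
The first claim holds because the powers of $K$ decrease. The other two follow from $\Phi(I)\preceq I$ and from Jensen's inequality, which gives $\Phi(X)\succeq KXK$ for $X\succeq0$.

To see the idea of the proof, consider uniform weights first. By \eqref{eq:markov},
\[
 \sum_{j=0}^{r-1}\E[e_s^\top He_{s+j}]=\E\|e_s\|_{M_r}^2 .
\]
So, if the average has small error, then at a typical time $s$ little progress remains to be made in the next $r\approx T$ steps. This means that $q_t$ is small on average near $T$, and it remains to show that $q_t$ cannot have a spike at $T$. General weights have no single time scale, so we extract two times from them. The later one will control the average of $q_t$ near $T$, and the earlier one will control how fast $q_t$ changes.

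\begin{lemma}[Two checkpoints]\label{lem:checkpoints}
Let $\bar x$ be an average and let $\cE=\E\|\bar x-x^*\|_H^2$. There are integers $r\ge1$ and $0\le s_0\le T-r+1\le s_1\le T$ such that, with $\rho_s=T-s+r$,
\[
 \E\|e_s\|^2_{M_{\rho_s}}\le96\,\frac{\rho_s^2}{r}\,\cE\qquad\text{for }s\in\{s_0,s_1\}.
\]
\end{lemma}

\begin{proof}
Put $w_t=0$ for $t>T$. Let $m\in\{0,\ldots,T\}$ be a median of the weights, so that each of $\{0,\ldots,m\}$ and $\{m,\ldots,T\}$ has weight at least $1/2$. Set $r=T-m+1$ and $L_s=\lceil\rho_s^2/r\rceil$ for $0\le s\le T$. Then $L_s$ is nonincreasing in $s$, and
\[
 \rho_s\le L_s\le\frac{2\rho_s^2}r,\qquad\sum_{s=0}^T\frac1{L_s}\le r\sum_{\rho\ge r}\frac1{\rho^2}\le2 .
\]
Call a time $s\in\{0,\ldots,T\}$ \emph{good} if
\[
 w_s+\cdots+w_{s+j-1}\ge\frac j{12L_s}\qquad\text{for all }1\le j\le L_s,
\]
and \emph{bad} otherwise.

We claim that the bad times have total weight at most $1/4$. Take the first bad time $s$, select an interval $\{s,\ldots,s+j-1\}$ that violates the inequality, and repeat with the first bad time not yet covered. The selected intervals are disjoint and cover all bad times. Since $L_s$ is nonincreasing, a selected interval $J\subseteq\{0,\ldots,T\}$ has weight at most $\frac1{12}\sum_{u\in J}1/L_u$. Only the last interval can extend beyond $T$, and its weight is at most $1/12$. The total is at most $(2+1)/12$, as claimed.

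If $s$ is good and $y\in[0,1]$, then summation by parts against the nonincreasing sequence $1,y,y^2,\ldots$ gives $\sum_{j\ge0}w_{s+j}y^j\ge\frac1{12L_s}\sum_{j<L_s}y^j$. Applying this to the eigenvalues of $K$,
\[
 \sum_{j\ge0}w_{s+j}HK^j\succeq\frac{M_{L_s}}{12L_s}.
\]
By \eqref{eq:markov}, all of the correlations $\E[e_s^\top He_{s+j}]=\E[e_s^\top HK^je_s]$ are nonnegative. Therefore
\[
 \cE=\sum_{s,t}w_sw_t\,\E[e_s^\top He_t]\ge\sum_{s\text{ good}}w_s\sum_{j\ge0}w_{s+j}\,\E[e_s^\top HK^je_s]\ge\frac1{12}\sum_{s\text{ good}}w_s\frac{\E\|e_s\|^2_{M_{L_s}}}{L_s}.
\]
Each of $\{0,\ldots,m\}$ and $\{m,\ldots,T\}$ contains good times of total weight at least $1/4$, so each contains a time $s$ with $\E\|e_s\|^2_{M_{L_s}}\le48L_s\cE$. The lemma follows from $\rho_s\le L_s\le2\rho_s^2/r$.
\end{proof}

The second ingredient is the main technical step. It says that the progress $q_t$ varies slowly, relative to the part of the error that the algorithm can act on. We prove it in Section \ref{s:smooth}.

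\begin{lemma}[Smoothness in time]\label{lem:smooth}
Let $\Gamma_t=\Phi^t(\Id-\Phi)^2(I)$. For every integer $t\ge1000V^{3/2}$,
\[
 -\frac{C_1V}{t^2}M_t\preceq\Gamma_t\preceq\frac{C_1V}{t^2}M_t .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Since $f(x)=\|x-x^*\|_H^2/(2\eta)$, we need to show that $\E\|e_T\|_H^2\le CV^{3/2}\cE$. Take $r,s_0,s_1$ from Lemma \ref{lem:checkpoints}. As $r\le\rho_{s_1}\le2r$,
\begin{equation}\label{eq:late}
 \E\|e_{s_1}\|^2_{M_r}\le384\,r\,\cE .
\end{equation}

Suppose first that $r\le2000V^{3/2}$. Using $\E\|e_T\|^2\le\E\|e_{s_1}\|^2$, \eqref{eq:markov}, and $T-s_1<r$,
\[
 \E\|e_T-e_{s_1}\|^2\le2\,\E\big[e_{s_1}^\top(I-K^{T-s_1})e_{s_1}\big]\le2\,\E\|e_{s_1}\|^2_{M_r}.
\]
Since $H\preceq M_r$ and $H\preceq I$, we get from \eqref{eq:late} that
\[
 \E\|e_T\|_H^2\le2\,\E\|e_{s_1}\|_H^2+2\,\E\|e_T-e_{s_1}\|^2\le6\,\E\|e_{s_1}\|_{M_r}^2\le CV^{3/2}\cE .
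\]

Now suppose that $r>2000V^{3/2}$. Since $s_1\le T$ and $T+r\le s_1+2r$, \eqref{eq:M} and \eqref{eq:late} give
\begin{equation}\label{eq:window}
 \sum_{t=T}^{T+r-1}q_t\le\E\|e_{s_1}\|^2-\E\|e_{s_1+2r}\|^2\le\E\|e_{s_1}\|^2_{M_{4r}}\le1536\,r\,\cE .
\end{equation}
Next, let $\rho=\rho_{s_0}$ and $T\le t\le T+r$. Because $T-s_0\ge r-1\ge r/2$, we have $\rho/3\le t-s_0\le\rho$ and $t-s_0\ge1000V^{3/2}$. Thus, \eqref{eq:markov} together with Lemmas \ref{lem:smooth} and \ref{lem:checkpoints} yields
\begin{equation}\label{eq:slope}
 |q_t-q_{t+1}|=\big|\E[e_{s_0}^\top\Gamma_{t-s_0}e_{s_0}]\big|\le\frac{9C_1V}{\rho^2}\,\E\|e_{s_0}\|^2_{M_\rho}\le\frac{864\,C_1V}r\,\cE .
\end{equation}
Let $\ell=\lceil r/\sqrt V\rceil\le r$. By \eqref{eq:window}, some $t\in\{T,\ldots,T+\ell-1\}$ has $q_t\le1536\sqrt V\cE$. Since $t-T\le r/\sqrt V$, \eqref{eq:slope} gives $q_T\le(1536+864C_1)\sqrt V\cE$. Finally, $\E\|e_T\|_H^2\le\frac V2q_T$ by \eqref{eq:variation}.
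\end{proof}

\subsection{Smoothness in time via an energy identity}
\label{s:smooth}

We deduce Lemma \ref{lem:smooth} from the following extension of \eqref{eq:dd}. In this proposition and its proof, $B$ is a general random matrix, and $K,\Phi,Q$ and the process $e_{t+1}=B_{t+1}e_t$ are defined from $B$ as before.

\begin{proposition}[Operator bound]\label{p:operator}
Let $B$ be a random real $n\times n$ matrix such that $\E[B^\top B]\preceq I$ and $K=\E[B]$ is symmetric. Let $V\ge1$, let $T\ge20V^{3/2}$ be an integer, and suppose that
\[
 \sum_{t=0}^{T-1}\E\|e_{t+1}-e_t\|^2\le V\|e_0\|^2\qquad\text{for every }e_0\in\R^n .
\]
Then
\[
 \|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le\frac{20\sqrt V}T.
\]
\end{proposition}

\begin{remark}
If $0\preceq B\preceq I$, then $(I-B)^2\preceq I-B^2$, so we can take $V=1$ and recover \eqref{eq:dd} up to the constant.
\end{remark}

\begin{proof}
The map $\Phi$ preserves the Loewner order and $\Phi(I)\preceq I$, so it is a contraction on $\mathcal S_n$. Hence $\alpha_j=\|\Phi^j-\Phi^{j+1}\|_{\op\to\op}$ is nonincreasing and $\alpha_0\le2$. We will show that for $j\ge0$ and $1\le m\le T$,
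\begin{equation}\label{eq:recursion}
 \alpha_{j+m}\le\frac{\sqrt{2V}}m+\sqrt{\frac Vm}\;\alpha_j .
\end{equation}
Fix a unit vector $e_0$ and $X\in\mathcal S_n$ with $\|X\|_\op\le1$. Let $Y_t=\Phi^{j+m-t}(X)$ for $0\le t\le m$, and $D_t=Y_{t+1}-Y_t$ for $0\le t<m$. Then $Y_t=\Phi(Y_{t+1})$ and $\|D_t\|_\op\le\alpha_j$. By \eqref{eq:markov}, the quantity
\[
 \Delta:=\E[e_t^\top D_te_t]=e_0^\top(\Phi^{j+m-1}-\Phi^{j+m})(X)\,e_0
\]
does not depend on $t$. We bound the sum of these $m$ equal terms using the vectors
\[
 z_t=Y_{t+1}e_{t+1}-B_{t+1}Y_te_t .
\]

Write $\E_t$ for the expectation conditioned on $B_1,\ldots,B_t$. Expanding the square and using $\E[B^\top Y_{t+1}B]=Y_t$ and $\E[B^\top B]=I-Q$, we get the energy identity
\[
 \E_t\|z_t\|^2=\E_t\|Y_{t+1}e_{t+1}\|^2-\|Y_te_t\|^2-\|Y_te_t\|_Q^2 .
\]
It telescopes, so that
\begin{equation}\label{eq:energy1}
 \sum_{t<m}\E\big[\|z_t\|^2+\|Y_te_t\|_Q^2\big]\le\E\|Y_me_m\|^2\le1 .
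\end{equation}
Since $\E\|e_t\|_Q^2=\E\|e_t\|^2-\E\|e_{t+1}\|^2$, we also have
\begin{equation}\label{eq:energy2}
 \sum_{t<m}\E\big[\|e_t-e_{t+1}\|^2+\|e_t\|_Q^2\big]\le V+1\le2V .
\end{equation}

Next, we express $e_t^\top D_te_t$ through $z_t$. The symmetry of $K$ gives $e_t^\top Y_{t+1}Ke_t=e_t^\top KY_{t+1}e_t$, and therefore
\begin{align*}
 \E_t\langle e_t,z_t\rangle&=e_t^\top(Y_{t+1}K-KY_t)e_t=e_t^\top KD_te_t,\\
 \E_t\langle e_{t+1},z_t\rangle&=e_t^\top\big(Y_t-(I-Q)Y_t\big)e_t=e_t^\top QY_te_t,\\
 \E_t\langle e_t-e_{t+1},D_te_t\rangle&=e_t^\top(I-K)D_te_t .
\end{align*}
Combining the three identities,
\[
 e_t^\top D_te_t=\Big(\E_t\langle e_t-e_{t+1},z_t\rangle+e_t^\top QY_te_t\Big)+\E_t\langle e_t-e_{t+1},D_te_t\rangle .
\]
Take expectations and sum over $t<m$. By the Cauchy--Schwarz inequality, \eqref{eq:energy1} and \eqref{eq:energy2}, the terms in parentheses contribute at most $\sqrt{2V}$ in absolute value. Since $\E\|D_te_t\|^2\le\alpha_j^2$, the remaining terms contribute at most $\sqrt{Vm}\,\alpha_j$. Thus $m|\Delta|\le\sqrt{2V}+\sqrt{Vm}\,\alpha_j$. The supremum of $|\Delta|$ over $e_0$ and $X$ is $\alpha_{j+m-1}\ge\alpha_{j+m}$, which proves \eqref{eq:recursion}.

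Finally, take $m=\lfloor T/4\rfloor\ge T/5\ge4V^{3/2}$, so that $\sqrt{V/m}\le1/2$. Applying \eqref{eq:recursion} four times,
\[
 \alpha_T\le\alpha_{4m}\le\frac{2\sqrt{2V}}m+\frac{2V^2}{m^2}\le\frac{4\sqrt V}m\le\frac{20\sqrt V}T.\qedhere
\]
\end{proof}

We return to $B=I-\eta S$ and $V=2/\delta$. Applied directly, the proposition gives the worst-case rate.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:worst}]
We always have $\E f(x^{(T)})\le\frac\beta2\E\|e_T\|^2\le\frac\beta2\le\frac1\eta$, which suffices when $T<20V^{3/2}$. For larger $T$, we use \eqref{eq:variation}, which did not require $K\succeq0$, and Proposition \ref{p:operator}:
\[
 \E f(x^{(T)})\le\frac V{4\eta}\,q_T=\frac V{4\eta}\,e_0^\top(\Phi^T-\Phi^{T+1})(I)\,e_0\le\frac{5V^{3/2}}{\eta T}.\qedhere
\]
\end{proof}

To obtain Lemma \ref{lem:smooth}, we apply the proposition after a change of coordinates, which is possible because $B$ need not be symmetric. Assume again that $K\succeq0$ and $\Sigma$ is invertible, and let
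\[
 \|X\|_{(r)}=\big\|M_r^{-1/2}XM_r^{-1/2}\big\|_\op=\min\{\lambda\ge0:\ -\lambda M_r\preceq X\preceq\lambda M_r\}.
\]

\begin{lemma}[Operator bound in the adapted norm]\label{lem:weighted}
For every integer $r\ge300V^{3/2}$ and every $X\in\mathcal S_n$,
\[
 \big\|\Phi^r(\Id-\Phi)(X)\big\|_{(r)}\le\frac{410\sqrt V}r\,\|X\|_{(r)}.
\]
\end{lemma}

\begin{proof}
Let $M=M_r$, $\kappa=(1+2/r)^{-1}$ and $\tilde B=\sqrt\kappa\,M^{1/2}BM^{-1/2}$. Since $M$ commutes with $K$, the mean $\E[\tilde B]=\sqrt\kappa K$ is symmetric. By \eqref{eq:M}, $\kappa\Phi(M)\preceq\kappa M_{r+2}\preceq M$, which means that $\E[\tilde B^\top\tilde B]\preceq I$. The process driven by $\tilde B$ is $\tilde e_t=\kappa^{t/2}M^{1/2}e_t$, and
\[
 \tilde e_{t+1}-\tilde e_t=\kappa^{(t+1)/2}M^{1/2}(e_{t+1}-e_t)-(1-\sqrt\kappa)\,\tilde e_t .
\]
By \eqref{eq:variation} and \eqref{eq:M}, we have $\sum_{t<r}\E\|e_{t+1}-e_t\|^2\le V\|e_0\|^2_{M_{2r}}\le2V\|\tilde e_0\|^2$. Also, $M\preceq I$, $1-\sqrt\kappa\le1/r$, and $\E\|\tilde e_t\|^2\le\|\tilde e_0\|^2$. Therefore
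\[
 \sum_{t<r}\E\|\tilde e_{t+1}-\tilde e_t\|^2\le\Big(4V+\frac2r\Big)\|\tilde e_0\|^2\le6V\|\tilde e_0\|^2 .
\]
As $r\ge20(6V)^{3/2}$, Proposition \ref{p:operator} applies to $\tilde B$, with $6V$ and $r$ in place of $V$ and $T$. Under the substitution $\tilde X=M^{-1/2}XM^{-1/2}$, the map $\tilde X\mapsto\E[\tilde B^\top\tilde X\tilde B]$ becomes $\kappa\Phi$, and the operator norm becomes $\|\cdot\|_{(r)}$. So, in this norm, $\kappa\Phi$ is a contraction and $(\kappa\Phi)^r(\Id-\kappa\Phi)$ has norm at most $20\sqrt{6V}/r\le49\sqrt V/r$. The claim follows from
\[
 \Phi^r(\Id-\Phi)=\kappa^{-r-1}(\kappa\Phi)^r\big((\Id-\kappa\Phi)-(1-\kappa)\Id\big),
\]
because $\kappa^{-r-1}\le8$ and $1-\kappa\le2/r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We cannot use Lemma \ref{lem:weighted} with $X=I$, since $\|I\|_{(r)}$ depends on the condition number. Instead, we use it with $X=I-\Phi^t(I)$ and sum over dyadic scales. Let $r=\lfloor t/2\rfloor\ge t/3\ge300V^{3/2}$. Then
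\[
 \Gamma_t-\Gamma_{2t}=\Phi^{t-2r}\big[\Phi^r(\Id-\Phi)\big]^2\big(I-\Phi^t(I)\big).
\]
By \eqref{eq:M}, we have $\|I-\Phi^t(I)\|_{(r)}\le2t/r\le6$. Since $t-2r\in\{0,1\}$, the map $\Phi^{t-2r}$ increases $\|\cdot\|_{(r)}$ by a factor of at most $1+2/r\le2$. Two applications of Lemma \ref{lem:weighted} now give
\[
 \pm(\Gamma_t-\Gamma_{2t})\preceq\frac{CV}{t^2}M_r\preceq\frac{CV}{t^2}M_t .
\]
The sequence $\Phi^u(I)$ is nonincreasing and positive semidefinite, so it converges, and $\Gamma_u\to0$ as $u\to\infty$. Summing the last bound over $t,2t,4t,\ldots$ and using $M_{2^it}\preceq2^iM_t$,
\[
 \pm\Gamma_t\preceq\sum_{i\ge0}\frac{CV}{4^it^2}\,2^iM_t=\frac{2CV}{t^2}M_t.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{s:conclusions}

We showed that for randomized Kaczmarz, and for SGD with step size at most $1/\beta$ on any noiseless quadratic problem, the last iterate is within a constant factor of the best average on every instance. Near the stability threshold this factor becomes $(2-\eta\beta)^{-3/2}$, and the same exponent determines the worst-case rate. We close with two questions about the scope of these results.

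\paragraph{When is averaging worth doing?}
For quadratic objectives and constant step sizes, there are only three situations in which a fixed average can gain more than a constant factor: the last iterate has reached the noise floor, the step size is close to $2/\beta$, or the mean iteration overshoots. Outside of them, averaging remains useful as a proof technique, because its guarantees transfer to the last iterate.

\paragraph{What remains open?}
Our proof gives a large value of $C$, and we do not know the best constant in Theorem \ref{t:intro}. Apart from stopping times, we have not considered weights that depend on the samples. Finally, we settled the dependence on $2-\eta\beta$ only for quadratics. For general smooth convex losses, up to logarithmic factors, the exponent lies between our lower bound of $3/2$ and the upper bound of $3$ from \cite{sk}.

\appendix

\section{Lower bounds}
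\label{a:lower}

By rescaling $S$ and $\eta$, we may assume that $\beta=1$, so that $\delta=2-\eta$. When $\delta$ is small, a step is almost a reflection, and the error survives about $1/\delta$ of them. We use half of these reflections to build a timer with relative accuracy $\sqrt\delta$, and we spend the other half in a short burst when the timer expires.

\subsection{The construction}

Let $\delta\le1/4$, and let $h,T$ be integers with $1\le h\le1/(4\delta)$ and $T\ge5h^{3/2}$. Set
\[
 d=64h,\qquad p=\frac hT,\qquad p'=\frac{h^{3/2}}{2T}.
\]
Take the complete $d$-ary tree of depth $h$, and join each leaf to its own new vertex by a \emph{pendant} edge. The coordinates are the vertices of this graph. For an edge $\varepsilon=\{u,v\}$, let $a_\varepsilon=(\mathbf 1_u-\mathbf 1_v)/\sqrt2$, where $\mathbf 1_u$ is a standard basis vector. Let $\pi_\varepsilon=p/d$ for tree edges and $\pi_\varepsilon=p'$ for pendant edges.

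\begin{lemma}\label{lem:lower}
Let $\mathcal M$ be a random matching in this graph with $\Pr[\varepsilon\in\mathcal M]=\pi_\varepsilon$ for all $\varepsilon$, and let $S$ be the orthogonal projection $\sum_{\varepsilon\in\mathcal M}a_\varepsilon a_\varepsilon^\top$. If $e_0=\mathbf 1_{\mathrm{root}}$, then
\[
 \E f(x^{(T)})\ge\frac{h^{3/2}}{1024\,T}.
\]
\end{lemma}

\begin{proof}
On the two coordinates of a selected edge, $I-\eta S$ acts as the matrix
\[
 \begin{pmatrix}\delta/2&1-\delta/2\\1-\delta/2&\delta/2\end{pmatrix},
\]
and it fixes the unmatched coordinates. Thus, $e_t$ is always a probability vector. Place a token at the root, and let it cross any selected edge incident to its position. After at most $2h$ crossings, the entry of $e_t$ under the token is at least $(1-\delta/2)^{2h}\ge3/4$, so all other entries are at most $1/4$. Let $\mathcal G$ be the event that at time $T$ the token has made at most $2h$ crossings and is at an endpoint of a pendant edge $\varepsilon$. Since $\Sigma=\sum_{\varepsilon'}\pi_{\varepsilon'}a_{\varepsilon'}a_{\varepsilon'}^\top$, on this event
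\[
 f(x^{(T)})\ge\frac{p'}2\langle a_\varepsilon,e_T\rangle^2\ge\frac{p'}{16}.
\]
It remains to show that $\Pr[\mathcal G]\ge1/32$.

Consider a second token, driven by the same matchings, which never crosses a tree edge toward the root. The two tokens agree up to time $T$, except with probability at most $Tp/d=1/64$. The second token descends with probability $p$ in each step until it reaches a leaf, at a time $G$ with
\[
 \Pr[G=t]=\frac ht\binom thp^h(1-p)^{t-h}.
\]
For $0<h<t$, we use the estimate
\[
 \binom thp^h(1-p)^{t-h}\ge\frac1{\sqrt{8h}}\exp\Big(-\frac{(h-tp)^2}{tp(1-p)}\Big).
\]
It follows from $\binom th\ge(8h(1-h/t))^{-1/2}\,t^t/(h^h(t-h)^{t-h})$ \cite[Chapter 10, Lemma 7]{ms} and the fact that relative entropy is at most the $\chi^2$-divergence. Let $\ell=T/(2\sqrt h)$. For integers $t\in[T-\ell,T]$, we have $t>h$, $|h-tp|\le\sqrt h/2$, $tp\ge h/2$ and $p\le1/5$. Hence
\[
 \Pr[G=t]\ge\frac hT\cdot\frac{\exp(-1)}{\sqrt{8h}}\ge\frac{\sqrt h}{8T}.
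\]
There are at least $\ell$ such integers, so $\Pr[T-\ell\le G\le T]\ge1/16$. Given such a value of $G$, the expected number of pendant crossings up to time $T$ is at most $\ell p'=h/4$. By Markov's inequality, there are at most $h$ of them with probability at least $3/4$. Altogether, $\Pr[\mathcal G]\ge\frac3{64}-\frac1{64}=\frac1{32}$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $h=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$, and let $T\ge5h^{3/2}$ be so large that $\pi=\sum_\varepsilon\pi_\varepsilon\le1/2$. Let $A$ have one row $\sqrt{\pi_\varepsilon}\,a_\varepsilon^\top$ for each edge. Add two new coordinates, and two rows equal to $\sqrt{(1-\pi)/2}$ times their basis vectors. Then $\|A\|_F=1$, and $\Sigma=A^\top A$ has norm at most $1/2$, so $\eta\|\Sigma\|_\op\le1$. Take $x^{(0)}=0$, $x^*=-\mathbf 1_{\mathrm{root}}$ and $b=Ax^*$. The error stays zero on the new coordinates, and each step selects either one edge or none. So Lemma \ref{lem:lower} gives $\E f(x^{(T)})\ge c\,\delta^{-3/2}/T$.

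On the other hand, by \eqref{eq:markov}, the uniform average satisfies
\[
 2\eta\,\E f(\bar x)\le\frac2{(T+1)^2}\sum_{s=0}^T\E\|e_s\|^2_{M_{T-s+1}}\le\frac2{T+1},
\]
so $\E f(\bar x)\le1/T$. (That averaging works even for exact reflections was observed by Steinerberger \cite{steinerberger}.)
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:worst}]
Suppose that $\delta\le1/4$ and $T\ge5$, and let
\[
 h=\min\big\{\lfloor1/(4\delta)\rfloor,\ \lfloor(T/5)^{2/3}\rfloor\big\}.
\]
Split the tree edges into $2d$ matchings, according to the index of the child and the parity of the depth of the parent. Select each of these with probability $p/d$, the matching of all pendant edges with probability $p'$, and the empty matching otherwise. This is possible because $2p+p'\le1/2$. Lemma \ref{lem:lower} gives $\E f(x^{(T)})\ge c\min\{1,\delta^{-3/2}/T\}$, which is the claim since $\eta\ge1$.

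If $\delta>1/4$ or $T<5$, take $n=1$, $e_0=1$, and the constant $S=\lambda:=\min\{1,1/(2\eta T)\}$. Then $f(x^{(T)})=\frac\lambda2(1-\eta\lambda)^{2T}\ge\lambda/8$, and in both cases $\lambda\ge\frac1{16}\min\{1,1/(\eta\delta^{3/2}T)\}$. All of these examples have $0\preceq S\preceq I$, so they come from convex $1$-smooth quadratic losses.
\end{proof}

\section{Noise and distance to the solution}
\label{a:extensions}

\begin{proof}[Proof of Corollary \ref{c:noise}]
We use the standard bias--variance decomposition (e.g., \cite{jain}). Write $x^{(t)}-x^*=e_t+v_t$, where $e_t$ is the noiseless process and
\[
 v_t=\eta\sum_{s=1}^tB_t\cdots B_{s+1}\xi_s .
\]
The summands are uncorrelated, because $\xi_s$ has mean zero and is independent of all later samples. Since $\delta\ge1$, we have $\eta\Sigma\preceq Q$. Also, $\sum_{j<t}\Phi^j(Q)=I-\Phi^t(I)\preceq I$. Therefore
\[
 \E\|v_t\|_\Sigma^2\le\eta\sum_{j<t}\E\big[\xi_1^\top\Phi^j(Q)\xi_1\big]\le\eta\sigma^2 .
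\]
By convexity, the same bound holds for $\bar v=\sum_tw_tv_t$. With $\bar e=\sum_tw_te_t=(\bar x-x^*)-\bar v$, Theorem \ref{thm:main} gives
\[
 \E f(x^{(T)})\le\E\|e_T\|_\Sigma^2+\eta\sigma^2\le C\,\E\|\bar e\|_\Sigma^2+\eta\sigma^2\le C\big(\E f(\bar x)+\eta\sigma^2\big).
\]

For the second claim, note that $e_T$ is linear in $e_0=(u-x^*)+(x^{(0)}-u)$. Applying Theorem \ref{thm:main} with $w_0=1$ to the first part and Theorem \ref{thm:worst} to the second,
\[
 \E f(x^{(T)})\le C\Big(f(u)+\frac{\|x^{(0)}-u\|^2}{\eta T}+\eta\sigma^2\Big)\qquad\text{for every }u\in\R^n.
\]
For Kaczmarz, let $x^*$ be a least squares solution and $\xi=(b_i-a_i^\top x^*)a_i/\|a_i\|^2$. Then $\E[\xi]=0$ by the normal equations, and $\sigma^2\le\|Ax^*-b\|^2/\|A\|_F^2$. The claim follows from $\|Ax-b\|^2=2\|A\|_F^2f(x)+\|Ax^*-b\|^2$.
\end{proof}

\begin{proposition}\label{p:distance}
In the setting of Definition \ref{d:model}, if $\eta\|\Sigma\|_\op\le1$, then every average satisfies
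\[
 \E\|x^{(T)}-x^*\|^2\le\Big(\frac8\delta+2\Big)\,\E\|\bar x-x^*\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\mu_t=\E\|e_t\|^2$, which is nonincreasing, and assume that $\mu_T>0$. For $s\le t$, the terms in
\[
 e_t=K^{t-s}e_s+\sum_{u=s}^{t-1}K^{t-1-u}(B_{u+1}-K)e_u
\]
are orthogonal in mean square, and $\E\|(B_{u+1}-K)e_u\|^2\le\E\|e_{u+1}-e_u\|^2$. So, by \eqref{eq:markov}, \eqref{eq:variation} and $0\preceq K\preceq I$,
\[
 \E\langle e_s,e_t\rangle\ge\E\|K^{t-s}e_s\|^2\ge\max\{0,\ \mu_t-V(\mu_s-\mu_t)\}.
\]
Let $\theta=1+1/(2V)$, and let $W_j$ be the weight of the block $\{t\le T:\theta^j\mu_T\le\mu_t<\theta^{j+1}\mu_T\}$, for $j\ge0$. For $s,t$ in this block, the last bound gives $\E\langle e_s,e_t\rangle\ge\theta^j\mu_T/2$. By the Cauchy--Schwarz inequality,
\[
 \E\|\bar x-x^*\|^2\ge\frac{\mu_T}2\sum_{j\ge0}\theta^jW_j^2\ge\frac{\mu_T}2\Big(\sum_{j\ge0}\theta^{-j}\Big)^{-1}=\frac{\mu_T}{4V+2}.\qedhere
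\]
\end{proof}

\end{document}
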